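# Convex limit and sharp staircase error for global minimizers of nonconvex weighted variational CT reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex $L^1-\alpha L^2$ gradient penalty is used in metal artifact reduction to protect edge contrast. We ask what exact global minimization can gain from it. We consider a box-constrained model with $0<\alpha<1$, forward differences on pixels of size $h$, and a weighted continuous sinogram. For every bounded weight and all square-integrable data, the minimizers converge along subsequences to solutions of a convex anisotropic total variation model, whose regularization parameter $\lambda$ is multiplied by $1-\alpha$. The nonconvex remainder penalizes corners and spoils oblique edges. If the convex solution jumps across a decreasing curve, its squared $L^2$ distance from every global minimizer is at least $ch^{1/2}$. The bound rises to $ch^{1/(2+\sigma)}$ if the backprojected residual is $\sigma$-Hölder, and these exponents are optimal. With complete data and $\sigma=1$, the squared distance has exact order $h^{1/3}$, whereas the convex model on the same grid attains $O(h)$. For exact complete data from ellipse phantoms and $h^2\le\lambda\le h^{4/5}$, the squared error to the true image has exact order $(\lambda h)^{1/3}$, against $O(h+\lambda^{3/4})$ for the convex model.

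## 1. Introduction

Metallic implants corrupt part of the projection data in X-ray computed tomography (CT). One group of correction methods replaces the corrupted projections by interpolation [1]. Another reconstructs the image from a weighted fidelity term and a regularizer, such as total variation (TV) or a wavelet frame penalty [2]. Convex regularizers lower the contrast of the objects they preserve [3], which has motivated nonconvex substitutes.

A popular substitute is the weighted difference of anisotropic and isotropic TV (AITV), introduced by Lou, Zeng, Osher and Xin [4] and since applied to problems such as Poisson denoising [5]. Wang et al. [6] combined it with a box constraint and an adaptive sinogram weight for metal artifact reduction. Their analysis concerns convergence of primal-dual algorithms to critical points. Their experiments show sharper edges and a gain of about 1.5 dB when $\alpha$ is raised from $0$ to $0.75$. The natural way to strengthen such results is to refine the grid and to replace critical points by global minimizers.

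For convex TV, grid refinement is well understood. Pixel images approximate the anisotropic TV [7], and averaging over rectangles does not increase it [8]. The closest work to ours is that of Caillaud and Chambolle [9]. In a model denoising problem, they showed that the forward-difference isotropic TV blurs one diagonal direction, with an energy error of order $h^{2/3}$. Their functional is convex and its defect is blur. Ours is a nonconvex microstructure, which we treat by a construction and a matching ansatz-free lower bound, in the manner of Kohn and Müller [10]. We are not aware of an earlier continuum limit or discretization error bound for AITV.

We show that the two improvements together lead back to a convex model, with an additional error. Our contributions, all for $0<\alpha<1$, are the following.

- **Convex limit.** For every bounded weight, including that of [6], global minimizers converge along subsequences to minimizers of anisotropic TV with parameter $(1-\alpha)\lambda$. On a fixed grid, every critical point of the unpenalized model is also subject to at least the shrinkage force of that convex model.
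- **Sharp lower bounds.** If the convex solution has a falling edge (Definition 1), every global minimizer stays at squared distance at least $ch^{1/(2+\sigma)}$ from it. Here $\sigma\in[0,1]$ measures the regularity of the residual. Examples attain the bound for each $\sigma\in(0,1]$, while the convex discretization of the same examples has squared error $O(h)$.
- **Error to the true image.** For an image with a falling edge, small noise and $\lambda$ in a specified range, the squared error is at least $c(\lambda h)^{1/3}$. This order is exact for complete data.

The main tool is an inequality bounding the variation of an image along every descending path by the nonconvex part of AITV and its total variation.

Section 2 fixes the model. Section 3 states the basic estimates, and section 4 derives the error bounds. Section 5 gives examples, and section 6 concludes. The lemmas are proved in the appendices.

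## 2. Preliminaries

### 2.1. The weighted model

Let $\Omega=(0,1)^2$ and $U=\{u\in L^2(\Omega):0\le u\le1\}$, so that the upper box bound is normalized to one. The Radon transform $P$ acts on the zero extension of $u$ and takes values in $L^2([0,\pi)\times\mathbb R)$, whose norm is written $\|\cdot\|$. The Fourier slice theorem [11] gives
$$\|Pe\|^2=\frac1{2\pi}\int_{\mathbb R^2}\frac{|\hat e(\omega)|^2}{|\omega|}\,d\omega ,\qquad |\langle \xi,e\rangle|\le C\|\xi\|_{H^{1/2}(\mathbb R^2)}\|Pe\|. \tag{2.1}$$

The data $Y$ are square integrable, and the weight $W\ge0$ is bounded and measurable. This includes the weight of [6], which vanishes on discarded rays and equals $1/\max\{\sqrt Y,\varepsilon\}$ elsewhere. We call the data *complete* if $W\ge W_0>0$ on all lines meeting $\Omega$.

For $h=1/n$, let $U_h\subset U$ consist of the images that are constant on each of the $n^2$ pixels. The indices $i$ and $j$ increase with $x_1$ and $x_2$. The discrete gradient is
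$$(\nabla u)_{ij}=(a_{ij},b_{ij})=(u_{i+1,j}-u_{ij},\;u_{i,j+1}-u_{ij}),$$
with $a_{nj}=b_{in}=0$. The model of [6], with the sum over rays replaced by an integral and $\lambda$ rescaled, minimizes
$$E_h(u)=\tfrac12\|W(Pu-Y)\|^2+\lambda h\big(\|\nabla u\|_1-\alpha\|\nabla u\|_{2,1}\big),\qquad u\in U_h. \tag{2.2}$$
Here $\|\nabla u\|_1=\sum(|a_{ij}|+|b_{ij}|)$ and $\|\nabla u\|_{2,1}=\sum(a_{ij}^2+b_{ij}^2)^{1/2}$. Throughout, $\lambda>0$ and $0<\alpha<1$.

### 2.2. Anisotropic TV and the corner mass

Write $\mathrm{TV}(u)=|D_1u|(\Omega)+|D_2u|(\Omega)$. On $U_h$ this equals $h\|\nabla u\|_1$. Define the *corner mass*
$$N(u)=\sum_{i,j}\psi(a_{ij},b_{ij}),\qquad \psi(a,b)=|a|+|b|-\sqrt{a^2+b^2}.$$
Since $0\le\sqrt{1+t^2}-1\le(\sqrt2-1)t$ for $0\le t\le1$,
$$\tfrac12\min\{|a|,|b|\}\le\psi(a,b)\le\min\{|a|,|b|\}. \tag{2.3}$$
With $\mu=(1-\alpha)\lambda$, we have the exact splitting
$$E_h(u)=E(u)+\alpha\lambda h\,N(u),\qquad E(u):=\tfrac12\|W(Pu-Y)\|^2+\mu\,\mathrm{TV}(u). \tag{2.4}$$

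We compare three reconstructions, all of which exist by the direct method:

- $u_h$, any global minimizer of $E_h$ on $U_h$;
- $v_h$, any minimizer of the convex functional $E$ on $U_h$;
- $u^*$, a minimizer of $E$ on $U$.

Let $f\in BV(\Omega)$, and let $g\in C^1(I)$ have its graph in $\Omega$, where $I$ is a compact interval. The trace theorem for $BV$ functions [12] provides $f^\pm\in L^1(I)$ with
$$\lim_{r\to0}\frac1r\int_0^r\!\!\int_I|f(t,g(t)\pm y)-f^\pm(t)|\,dt\,dy=0. \tag{2.5}$$

**Definition 1.** The image $f$ has a *falling edge* if $\int_I|f^+-f^-|\,dt>0$ for some such $g$ with $g'<0$. It has *falling level lines* if $1_{\{f>t\}}$ has a falling edge for a set of levels $t$ of positive measure.

The indicator of a disc has a falling edge. An image that is $C^1$ near a point where $\partial_1f\,\partial_2f>0$ has falling level lines. The orientation matters because of the forward differences: the rising staircase $u_{ij}=1_{\{j>i\}}$ has $N(u)=0$.

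## 3. Estimates for the corner mass

The first lemma shows that corners can be removed by passing to coarser blocks. The averaging operator is the one used for convex TV in [8].

**Lemma 3.1.** *Let $f\in U\cap BV(\Omega)$ and $h\le\delta\le1$. There is $f_\delta\in U_h$ such that*
$$\mathrm{TV}(f_\delta)\le\mathrm{TV}(f),\qquad N(f_\delta)\le\frac{\mathrm{TV}(f)}\delta,\qquad \|P(f_\delta-f)\|^2\le C\delta^2\,\mathrm{TV}(f).$$
*If $\xi$ is Hölder continuous on $\Omega$ with exponent $\sigma\in(0,1]$ and seminorm $[\xi]_\sigma$, then also*
$$|\langle\xi,f_\delta-f\rangle|\le C[\xi]_\sigma\,\delta^{1+\sigma}\,\mathrm{TV}(f).$$
*The constant $C$ is absolute.*

The proof is in Appendix A.

For the opposite direction, counting corners is not enough, because a corner can be removed by attaching a filament one pixel wide. The next inequality accounts for this. A finite sequence of points is called *descending* if its first coordinates are nondecreasing and its second coordinates are nonincreasing.

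**Lemma 3.2.** *Let $u\in U_h$ and $0<d<1$. Every descending sequence $x^0,\dots,x^m$ in $(0,1-d)^2$ that avoids the pixel boundaries satisfies*
$$\sum_{k=1}^m|u(x^k)-u(x^{k-1})|\le4N(u)+\frac{\mathrm{TV}(u)}d .$$

The proof is in Appendix B. A descending sequence can cross a falling edge arbitrarily often. This yields our lower bound.

**Lemma 3.3.** *If $f\in U\cap BV(\Omega)$ has a falling edge, there is $c_f>0$ such that, for all $h$ and all $u\in U_h$,*
$$\|u-f\|_{L^2}^2\ge\frac{c_f}{1+N(u)+\mathrm{TV}(u)}.$$
*If $f$ has falling level lines, the same bound holds with $\|u-f\|_{L^1}$ on the left.*

The proof is in Appendix C. We also need a standard interpolation inequality, proved in Appendix D.

**Lemma 3.4.** *If $e\in BV(\Omega)$ and $|e|\le1$, then $\|e\|_{L^2}^2\le C\,(1+\mathrm{TV}(e))^{1/2}\,\|Pe\|$.*

## 4. Error analysis

### 4.1. Grid refinement with fixed parameters

Fix $W$, $Y$, $\lambda$ and $\alpha$, and set
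$$\xi^*=P^*\big(W^2(Pu^*-Y)\big),\qquad G_h=E_h(u_h)-E(u^*).$$

**Condition 1.** Either $\sigma=0$, in which case nothing is assumed, or $0<\sigma\le1$ and $\xi^*$ is Hölder continuous on $\Omega$ with exponent $\sigma$.

**Theorem 4.1.** *Under Condition 1, the following hold with positive constants independent of $h$.*

*(i) We have*
$$\tfrac12\|WP(u_h-u^*)\|^2\le G_h\le Ch^{\frac{1+\sigma}{2+\sigma}}.$$
*The family $\{u_h\}$ is precompact in $L^2(\Omega)$, and every cluster point as $h\to0$ minimizes $E$ on $U$.*

*(ii) If $u^*$ has a falling edge, then*
$$\|u_h-u^*\|_{L^2}^2\ge c\,h^{\frac1{2+\sigma}}.$$
*If $u^*$ has falling level lines, the same bound holds for $\|u_h-u^*\|_{L^1}$.*

*(iii) If the data are complete, then*
$$\|u_h-u^*\|_{L^2}^2\le C\,G_h^{1/2},\qquad \|v_h-u^*\|_{L^2}^2\le C\,h^{\frac{1+\sigma}2}.$$

*In particular, if the data are complete, $\sigma=1$ and $u^*$ has a falling edge, then*
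$$G_h\asymp h^{2/3},\qquad\|u_h-u^*\|_{L^2}^2\asymp h^{1/3},\qquad\|v_h-u^*\|_{L^2}^2=O(h).$$

*Proof.* Apply Lemma 3.1 to $f=u^*$ and expand the fidelity term:
$$E(f_\delta)-E(u^*)\le\langle\xi^*,f_\delta-u^*\rangle+\tfrac12\|WP(f_\delta-u^*)\|^2\le C\delta^{1+\sigma}. \tag{4.1}$$
When $\sigma=0$, the inner product is bounded by $\|W^2(Pu^*-Y)\|\,\|P(f_\delta-u^*)\|\le C\delta$. By (2.4) and Lemma 3.1,
$$G_h\le C(\delta^{1+\sigma}+h/\delta).$$
The choice $\delta=h^{1/(2+\sigma)}\in[h,1]$ gives the upper bound in (i).

The optimality of $u^*$ and the convexity of TV give
$$E(u)-E(u^*)\ge\tfrac12\|WP(u-u^*)\|^2\qquad(u\in U). \tag{4.2}$$
Hence
$$\tfrac12\|WP(u_h-u^*)\|^2+\alpha\lambda h\,N(u_h)\le G_h. \tag{4.3}$$
Comparison with the zero image bounds $\mathrm{TV}(u_h)$ and $\mathrm{TV}(v_h)$ uniformly in $h$. Together with the box constraint, this gives precompactness. Since $E(u_h)\le E(u^*)+G_h$, lower semicontinuity completes the proof of (i).

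By (4.3) and (i), $N(u_h)\le Ch^{-1/(2+\sigma)}$. Lemma 3.3 now gives (ii).

The first bound in (iii) follows from (4.3) and Lemma 3.4. For the second, (4.1) with $\delta=h$ gives $E(v_h)-E(u^*)\le Ch^{1+\sigma}$, and we apply (4.2) and Lemma 3.4. The last assertion combines (i)–(iii). ∎

Parts (i) and (ii) with $\sigma=0$ apply to the masked weight of [6] and to arbitrary beam-hardened or noisy data in $L^2$.

If $W\equiv1$ and $Y=Pf$ with $f\in L^\infty(\Omega)$, then $\xi^*=|x|^{-1}*(u^*-f)$ is Hölder continuous with every exponent below one. The squared distance is then $h^{1/3+o(1)}$ whenever $u^*$ has a falling edge. This rate corresponds to a gain of 1 dB for each halving of the pixel size, while the rate $h$ corresponds to 3 dB.

### 4.2. Error to the true image

We now place the edge hypothesis on the true image $f\in U\cap BV(\Omega)$ and let $\lambda$ vary. The bias of convex TV is measured by
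$$\Delta(\lambda)=\sup_{u\in U}\Big\{\lambda\big(\mathrm{TV}(f)-\mathrm{TV}(u)\big)-\tfrac18\|WP(u-f)\|^2\Big\}\ge0.$$
This is a variational form of the source conditions used in convex regularization [13]. It is estimated in section 5.

**Condition 2.** For a fixed constant $\Lambda\ge1$, the parameters and the noise level $\epsilon=\|W(Y-Pf)\|$ satisfy
$$h^2\le\lambda\le1,\qquad\epsilon\le(\lambda h)^{1/3},\qquad\Delta(\lambda)\le\Lambda(\lambda h)^{2/3}.$$

**Theorem 4.2.** *Let $f\in U\cap BV(\Omega)$ have a falling edge. Under Condition 2,*
$$\|u_h-f\|_{L^2}^2\ge c\,(\lambda h)^{1/3}.$$
*If the data are also complete, then*
$$\|u_h-f\|_{L^2}^2\le C(\lambda h)^{1/3},\qquad\|v_h-f\|_{L^2}^2\le C\big(h+\epsilon+\Delta(\lambda)^{1/2}\big).$$
*The constants depend only on $f$, $\alpha$, $\Lambda$ and $\|W\|_\infty$, and, in the upper bounds, on $W_0$.*

*Proof.* Put $\delta=(\lambda h)^{1/3}$. Then $h\le\delta\le1$, $\delta^2\le\lambda$ and $\lambda h/\delta=\delta^2$. Lemma 3.1 gives
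$$E_h(u_h)\le E_h(f_\delta)\le\mu\,\mathrm{TV}(f)+C\delta^2. \tag{4.4}$$
In particular, $\mathrm{TV}(u_h)\le\mathrm{TV}(f)+C\delta^2/\mu\le C$.

For $u\in U$, write $r(u)=\|WP(u-f)\|$. The fidelity term is at least $r(u)^2/4-\epsilon^2/2$. Since $\mu\le\lambda$, the definition of $\Delta$ yields
$$E(u)\ge\mu\,\mathrm{TV}(f)+\tfrac18r(u)^2-\Delta(\lambda)-\tfrac12\epsilon^2. \tag{4.5}$$
Combining (2.4), (4.4) and (4.5), we obtain
$$\tfrac18r(u_h)^2+\alpha\lambda h\,N(u_h)\le C\delta^2.$$
Thus $N(u_h)\le C/\delta$, and Lemma 3.3 gives the lower bound. For complete data, $r(u_h)\le C\delta$ and Lemma 3.4 give the upper bound.

Finally, Lemma 3.1 with block size $h$ gives $E(v_h)\le\mu\,\mathrm{TV}(f)+C(\epsilon^2+h^2)$. Hence $\mathrm{TV}(v_h)\le C$, and (4.5) gives $r(v_h)^2\le C(h^2+\epsilon^2+\Delta(\lambda))$. Lemma 3.4 finishes the proof. ∎

The lower bounds in both theorems also hold for approximate minimizers. The permitted excess energy is $O(h^{(1+\sigma)/(2+\sigma)})$ in Theorem 4.1 and $O((\lambda h)^{2/3})$ in Theorem 4.2, since the proofs use minimality only to this accuracy. The dual penalty $\eta$ of [6] replaces each $|t|$ in $\|\nabla u\|_1$ by a value in $[|t|-\eta/2,|t|]$. It therefore changes $E_h$ by at most $\lambda\eta/h$. Global minimizers of the penalized model are covered whenever this quantity is within the permitted excess.

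### 4.3. Shrinkage at critical points

As in [6], call $u\in U_h$ *critical* if there are $p\in\partial\|\cdot\|_1(\nabla u)$ and $q\in\partial\|\cdot\|_{2,1}(\nabla u)$ such that
$$\langle W^2(Pu-Y),P(v-u)\rangle+\lambda h\langle p-\alpha q,\nabla(v-u)\rangle\ge0\qquad(v\in U_h).$$
The following statement is an analogue of the contrast-loss formula of Strong and Chan [3].

**Proposition 4.1.** *For every critical point $u$ and every $t\ge0$, the indicator $\chi=1_{\{u>t\}}$ satisfies*
$$\langle W^2(Y-Pu),P\chi\rangle\ge\mu\,\mathrm{TV}(\chi).$$
*For a convex minimizer $v_h$ with $\max v_h<1$, the corresponding relation is an equality.*

*Proof.* The image $v=u-s\chi$ is feasible for small $s>0$. Wherever a component of $\nabla\chi$ is nonzero, the same component of $\nabla u$ is nonzero and has the same sign. Hence $\langle p,\nabla\chi\rangle=\|\nabla\chi\|_1$. Moreover, $\langle q,\nabla\chi\rangle\le\|\nabla\chi\|_{2,1}\le\|\nabla\chi\|_1$. This proves the inequality.

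For $v_h$, both $v_h\pm s\chi$ are feasible, and their TV equals $\mathrm{TV}(v_h)\pm s\,\mathrm{TV}(\chi)$ for small $s$. Differentiation at $s=0$ gives equality. ∎

So a critical point underestimates the projections through each of its superlevel sets, on weighted average, by at least the amount the convex law prescribes.

## 5. Examples

We use the following dual bound. If $z\in C_c^\infty(\Omega;\mathbb R^2)$ and $|z_1|,|z_2|\le1$, then
$$\mathrm{TV}(u)\ge\langle u,\operatorname{div}z\rangle. \tag{5.1}$$
Fix a smooth, odd, nondecreasing function $S$ with $S(t)=1$ for $t\ge1$.

### 5.1. Optimality of the exponents in Theorem 4.1

Let $A$ be the octagon
$$|x_1-\tfrac12|<\tfrac14,\qquad|x_2-\tfrac12|<\tfrac14,\qquad|x_1-\tfrac12|+|x_2-\tfrac12|<\tfrac38,$$
and let $f=1_A$. This image has a falling edge. Set $z_i=\varphi\,S(8(x_i-\frac12))$, where $\varphi\in C_c^\infty(\Omega;[0,1])$ equals one near $\overline A$. Let $\nu$ be the outer normal of $A$. On each side where $\nu_i\ne0$, we have $z_i=\operatorname{sign}\nu_i$. Therefore
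$$\mathrm{TV}(f)=\langle f,\operatorname{div}z\rangle. \tag{5.2}$$

**Proposition 5.1.** *Let $W\equiv1$, $\lambda>0$, $0<\alpha<1$ and $0<\sigma\le1$. There are data $Y$ for which $u^*=1_A$, Condition 1 holds with exponent $\sigma$, and*
$$G_h\asymp h^{\frac{1+\sigma}{2+\sigma}},\qquad\|u_h-u^*\|_{L^2}^2\asymp h^{\frac1{2+\sigma}},\qquad\|v_h-u^*\|_{L^2}^2=O(h).$$

*Proof.* Let $d(x)=\operatorname{dist}(x,\partial A)$. Let $\zeta$ be the product of $(1-2f)d^\sigma$ and a smooth compactly supported cutoff that equals one on $\Omega$. This function is $\sigma$-Hölder and belongs to $W^{1,1}(\mathbb R^2)$. Thus $\|\zeta(\cdot+y)-\zeta\|_{L^2}^2\le C|y|^{1+\sigma}$, which implies $\zeta\in H^{1/2}$.

Set $\xi=\zeta-\mu\operatorname{div}z$. By (2.1) and the Riesz representation theorem, there is a square-integrable $T$ with $\langle T,Pe\rangle=\langle\xi,e\rangle$ for all $e\in L^2(\Omega)$. Take $Y=Pf-T$.

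For $u\in U$ and $e=u-f$, we have $(1-2f)e=|e|$. Using (5.1) and (5.2),
$$E(u)-E(f)=\tfrac12\|Pe\|^2+\langle\xi,e\rangle+\mu\big(\mathrm{TV}(u)-\mathrm{TV}(f)\big)\ge\int_\Omega d^\sigma|e| .$$
Since $|\{d<t\}\cap\Omega|\le Ct$ and $|e|\le1$, the last integral is at least $t^\sigma(\|e\|_{L^1}-Ct)$ for every $t>0$. Choosing $t=\|e\|_{L^1}/(2C)$ gives
$$E(u)-E(f)\ge c\|e\|_{L^1}^{1+\sigma}\ge c\big(\|e\|_{L^2}^2\big)^{1+\sigma}. \tag{5.3}$$
Hence $u^*=f$ and $\xi^*=\xi$ on $\Omega$.

The first two assertions follow from (5.3) and Theorem 4.1(i),(ii). The third follows from (5.3) and $E(v_h)-E(f)\le Ch^{1+\sigma}$. ∎

Letting $\sigma\downarrow0$ shows that the exponent $1/2$ for unrestricted data cannot be improved in Theorem 4.1(i) or (ii).

### 5.2. Phantoms with exact data

An *ellipse phantom* is a nonconstant image $f=\beta_0+\sum_{k=1}^m\beta_k1_{A_k}\in U$, where the closed ellipses $A_k\subset\Omega$ have disjoint boundaries. Nested ellipses are allowed. Every such phantom has a falling edge.

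**Proposition 5.2.** *Let $0<\lambda\le1$.*

*(a) If $WP$ is injective, then $\Delta(\lambda)=o(\lambda)$ as $\lambda\to0$, for every $f\in U\cap BV(\Omega)$.*

*(b) For complete data and an ellipse phantom, $\Delta(\lambda)\le C\lambda^{3/2}$.*

*(c) For complete data and the octagon, $\Delta(\lambda)\le C\lambda^2$.*

*Proof.* (a) Let $w_\lambda$ attain the supremum defining $\Delta(\lambda)$. Since this supremum is nonnegative,
$$\mathrm{TV}(w_\lambda)\le\mathrm{TV}(f),\qquad\|WP(w_\lambda-f)\|^2\le8\lambda\,\mathrm{TV}(f).$$
Compactness and injectivity give $w_\lambda\to f$ in $L^2$. Lower semicontinuity then gives $\Delta(\lambda)/\lambda\le\mathrm{TV}(f)-\mathrm{TV}(w_\lambda)\to0$.

(b) Write $A_k=\{Q_k\le0\}$ with $Q_k$ quadratic. Choose $\varphi_k\in C_c^\infty(\Omega;[0,1])$ with disjoint supports, equal to one near $\partial A_k$. For $0<\ell\le1$, set
$$z_i=\sum_k\operatorname{sign}(\beta_k)\,\varphi_k\,S(\partial_iQ_k/\ell).$$
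On $\partial A_k$ we have $S(\partial_iQ_k/\ell)=\operatorname{sign}\nu_i$, except on arcs of total length $O(\ell)$ where $|\nu_i|=O(\ell)$. Hence
$$\langle f,\operatorname{div}z\rangle\ge\mathrm{TV}(f)-C\ell^2.$$
Each factor $S(\partial_iQ_k/\ell)$ varies only in a strip of width $O(\ell)$. So $\|\operatorname{div}z\|_{L^2}^2\le C\ell^{-1}$ and $\|\operatorname{div}z\|_{H^1}^2\le C\ell^{-3}$, and therefore $\|\operatorname{div}z\|_{H^{1/2}}\le C\ell^{-1}$. By (5.1) and (2.1),
$$\mathrm{TV}(f)-\mathrm{TV}(u)\le C\ell^2+C\ell^{-1}\|WP(u-f)\|.$$
It follows that $\Delta(\lambda)\le C(\lambda\ell^2+\lambda^2\ell^{-2})$. Take $\ell=\lambda^{1/4}$.

(c) By (5.1), (5.2) and (2.1), $\mathrm{TV}(f)-\mathrm{TV}(u)\le C\|WP(u-f)\|$. The bound follows. ∎

For exact complete data, Theorem 4.2 now gives the following squared $L^2$ errors to the true image.

| Phantom | Range of $\lambda$ | AITV, exact order | Convex TV, upper bound |
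|---|---|---|---|
| Ellipses | $h^2\le\lambda\le h^{4/5}$ | $(\lambda h)^{1/3}$ | $h+\lambda^{3/4}$ |
| Ellipses | $\lambda=h^{4/3}$ | $h^{7/9}$ | $h$ |
| Octagon | $h^2\le\lambda\le h^{1/2}$ | $(\lambda h)^{1/3}$ | $h+\lambda$ |
| Octagon | $\lambda=h$ | $h^{2/3}$ | $h$ |

Part (a) covers masked data. The operator $WP$ is injective if all rays are retained for some open interval of directions, because $\hat e$ is entire. The overlap mask of two disjoint convex metals leaves such an interval, provided the additional threshold mask of [6] spares a subinterval.

Suppose that $WP$ is injective, that $f$ has a falling edge, and that $Y=Pf$ on the retained rays. For $\lambda=Lh^2$ with $L\ge1$, Condition 2 holds with $\Lambda=1$ once $h$ is small. Hence
$$\liminf_{h\to0}h^{-1}\|u_h-f\|_{L^2}^2\ge cL^{1/3},$$
with $c$ independent of $L$. For complete data, the corresponding upper limit for $v_h$ is bounded independently of $L$.

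## 6. Conclusions

Under grid refinement, global minimization of the weighted AITV model with $0<\alpha<1$ reproduces convex anisotropic TV with parameter $(1-\alpha)\lambda$. At fixed $\lambda$, raising $\alpha$ from $0$ to $0.75$ thus amounts in the limit to dividing the regularization parameter by four. The appropriate convex benchmark for the model of [6] uses this reduced parameter. Relative to that benchmark, the nonconvex term adds an error along falling edges, for which we have found the optimal exponents.

The staircase bounds concern global and approximate global minimizers. For arbitrary critical points, which a local algorithm may return, we have proved only Proposition 4.1. The comparison with the true image is made at a prescribed $\lambda$, and at $\lambda=h^2$ the tabulated errors of both models are $O(h)$. We therefore make no claim that AITV is worse when $\lambda$ is tuned separately for each model.

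## Appendix A. Proof of Lemma 3.1

Divide $(0,1)$ into intervals of $\lfloor\delta/h\rfloor$ pixels, merging any remainder into the last interval. All lengths lie in $[\delta/2,2\delta]$. Let $f_\delta$ be the average of $f$ on each product of two such intervals. Then $f_\delta\in U_h$.

Averaging a function of one variable over intervals does not increase its variation. By convexity, averaging in $x_2$ does not increase $|D_1f|(\Omega)$ either, and likewise with the coordinates exchanged. Hence $\mathrm{TV}(f_\delta)\le\mathrm{TV}(f)$.

Only the upper right pixel of a block can have both differences nonzero. These differences are the jumps across the right and upper sides of the block, each of length at least $\delta/2$. By (2.3),
$$N(f_\delta)\le\tfrac12\sum_{\text{such pixels}}(|a_{ij}|+|b_{ij}|)\le\mathrm{TV}(f_\delta)/\delta .$$

Let $e=f_\delta-f$. The Poincaré inequality on each block and $|e|\le1$ give
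$$\|e\|_{L^2}^2\le\|e\|_{L^1}\le C\delta\,\mathrm{TV}(f).$$
Since $e$ has mean zero on each block, $|\langle\xi,e\rangle|\le C[\xi]_\sigma\delta^\sigma\|e\|_{L^1}$. This is the last assertion of the lemma.

For the same reason, $|\langle e,\phi\rangle|\le C\delta\|e\|_{L^2}\|D\phi\|_{L^2}$ for all $\phi\in H^1(\mathbb R^2)$. By duality,
$$\int|\hat e|^2|\omega|^{-2}\,d\omega\le C\delta^2\|e\|_{L^2}^2.$$
The Cauchy–Schwarz inequality and (2.1) yield $\|Pe\|^2\le C\delta\|e\|_{L^2}^2\le C\delta^2\,\mathrm{TV}(f)$. ∎

## Appendix B. Proof of Lemma 3.2

At least $d/h$ pixel rows meet the strip $1-d<x_2<1$. One of them, say row $j^*$, satisfies $\sum_i|a_{ij^*}|\le|D_1u|(\Omega)/d$. Similarly, some column $i^*$ meeting $1-d<x_1<1$ satisfies $\sum_j|b_{i^*j}|\le|D_2u|(\Omega)/d$.

The pixels containing the given points have $i\le i^*$ and $j\le j^*$. Join them, in order, by a lattice path from $(1,j^*)$ to $(i^*,1)$ that moves only right or down. The sum to be estimated is at most the variation of $u$ along this path.

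Whenever the path contains a down step followed by a right step, make the replacement
$$(i,j+1)\to(i,j)\to(i+1,j)\qquad\text{by}\qquad(i,j+1)\to(i+1,j+1)\to(i+1,j).$$
The old steps contribute $|a_{ij}|+|b_{ij}|$. The new ones contribute at least $|u_{i+1,j}-u_{i,j+1}|=|a_{ij}-b_{ij}|$. So the variation drops by at most
$$|a_{ij}|+|b_{ij}|-|a_{ij}-b_{ij}|\le2\min\{|a_{ij}|,|b_{ij}|\}\le4\psi(a_{ij},b_{ij}).$$

Each replacement moves the path upward across one lattice square, so each pair $(i,j)$ occurs at most once. The process ends with the path that follows row $j^*$ and then column $i^*$. Its variation is at most $\mathrm{TV}(u)/d$, and the total drop is at most $4N(u)$. ∎

## Appendix C. Proof of Lemma 3.3

**Falling edge.** Let $g$ and $I=[t_0,t_1]$ be as in Definition 1. Put
$$J=\int_I|f^+-f^-|\,dt>0,\qquad\kappa=\tfrac12\min_I|g'|>0.$$
Choose $d,\delta_0>0$ so that, for $\delta\le\delta_0$, the strip
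$$\Sigma_\delta=\{x:\ x_1\in I,\ |x_2-g(x_1)|<\kappa\delta\}$$
lies in $(0,1-d)^2$. Define the seminorm
$$B_\delta(w)=\frac1{\kappa\delta}\int_0^{\kappa\delta}\!\!\int_{t_0}^{t_1-\delta}\big|w(t,g(t)+y)-w(t+\delta,g(t+\delta)-y)\big|\,dt\,dy .$$
By (2.5) and continuity of translations in $L^1$, we have $B_\delta(f)\to J$. After decreasing $\delta_0$, we may assume that $B_\delta(f)\ge3J/4$ for $\delta\le\delta_0$.

For $t\in[t_0,t_0+2\delta)$ and $0<y<\kappa\delta$, consider the points
$$x^k=\big(t+k\delta,\ g(t+k\delta)+(-1)^ky\big),\qquad k\ge0,\quad t+k\delta\le t_1.$$
They form a descending sequence, because $g$ drops by at least $2\kappa\delta>2y$ at each step. For almost every $(t,y)$ they avoid the pixel boundaries.

Apply Lemma 3.2 and keep only the steps from an even index to an odd one. Integrating in $t$ and averaging in $y$ gives
$$B_\delta(u)\le2\delta K,\qquad K:=1+4N(u)+\mathrm{TV}(u)/d .$$
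Now take $\delta=\min\{\delta_0,J/(8K)\}$. Then
$$\frac J2\le B_\delta(u-f)\le\frac{\|u-f\|_{L^1(\Sigma_\delta)}}{\kappa\delta}\le\frac{(2\kappa\delta|I|)^{1/2}}{\kappa\delta}\,\|u-f\|_{L^2}.$$
Thus $\|u-f\|_{L^2}^2\ge J^2\kappa\delta/(8|I|)\ge c/K$, which proves the first assertion.

**Falling level lines.** Write $u^t=1_{\{u>t\}}$ and $f^t=1_{\{f>t\}}$. Let $c(t)$ be the infimum of
$$\|w-f^t\|_{L^1}\big(1+N(w)+\mathrm{TV}(w)\big)$$
over all binary pixel images $w$ on all grids. This family is countable, so $c(t)$ is measurable. The squared $L^2$ distance between binary images equals their $L^1$ distance. By the first part, there is therefore a set $\mathcal T\subset(0,1)$ of positive measure on which $c(t)\ge c>0$.

The coarea formula and (2.3) give
$$\int_0^1\mathrm{TV}(u^t)\,dt=\mathrm{TV}(u),\qquad\int_0^1N(u^t)\,dt\le\sum_{i,j}\min\{|a_{ij}|,|b_{ij}|\}\le2N(u).$$
By the Cauchy–Schwarz inequality,
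$$\|u-f\|_{L^1}=\int_0^1\|u^t-f^t\|_{L^1}\,dt\ge\int_{\mathcal T}\frac{c\,dt}{1+N(u^t)+\mathrm{TV}(u^t)}\ge\frac{c\,|\mathcal T|^2}{1+2N(u)+\mathrm{TV}(u)}.$$
This proves the second assertion. ∎

## Appendix D. Proof of Lemma 3.4

Let $B=1+\mathrm{TV}(e)$. The zero extension of $e$ satisfies
$$\|e(\cdot+y)-e\|_{L^2}^2\le2\|e(\cdot+y)-e\|_{L^1}\le CB|y|.$$
Apply Plancherel's theorem and average over translations of length $t\in(0,4/\rho)$ along each coordinate axis. If $|\omega|>\rho$, then for at least one $i$ the average of $2-2\cos(t\omega_i)$ exceeds one. Hence
$$\int_{|\omega|>\rho}|\hat e|^2\,d\omega\le CB/\rho.$$
By (2.1), the integral over $|\omega|\le\rho$ is at most $2\pi\rho\|Pe\|^2$. Adding the two bounds and minimizing over $\rho>0$ proves the lemma. ∎

## References

[1] E. Meyer, R. Raupach, M. Lell, B. Schmidt and M. Kachelrieß, Normalized metal artifact reduction (NMAR) in computed tomography, *Med. Phys.* 37 (2010).

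[2] H. Zhang, B. Dong and B. Liu, A reweighted joint spatial-Radon domain CT image reconstruction model for metal artifact reduction, *SIAM J. Imaging Sci.* 11 (2018).

[3] D. Strong and T. Chan, Edge-preserving and scale-dependent properties of total variation regularization, *Inverse Problems* 19 (2003).

[4] Y. Lou, T. Zeng, S. Osher and J. Xin, A weighted difference of anisotropic and isotropic total variation model for image processing, *SIAM J. Imaging Sci.* 8 (2015).

[5] K. Bui, Y. Lou, F. Park and J. Xin, Weighted anisotropic-isotropic total variation for Poisson denoising, arXiv:2307.00439.

[6] L. Wang, Z. Chen, Z. Liu, Y. Li, Y. Zhao, H. Li and H. Chang, Nonconvex weighted variational metal artifacts removal via convergent primal-dual algorithms, arXiv:2402.01175.

[7] E. Casas, K. Kunisch and C. Pola, Regularization by functions of bounded variation and applications to image enhancement, *Appl. Math. Optim.* 40 (1999).

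[8] C. Kirisits, O. Scherzer and E. Setterqvist, Preservation of piecewise constancy under TV regularization with rectilinear anisotropy, arXiv:1911.11454.

[9] C. Caillaud and A. Chambolle, Error estimates for finite differences approximations of the total variation, *IMA J. Numer. Anal.* 43 (2023).

[10] R. V. Kohn and S. Müller, Surface energy and microstructure in coherent phase transitions, *Comm. Pure Appl. Math.* 47 (1994).

[11] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[12] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[13] M. Burger and S. Osher, Convergence rates of convex variational regularization, *Inverse Problems* 20 (2004).
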